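# ON INSTANCE-OPTIMAL ROW SAMPLING FOR LASSO REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we determine how many rows of a LASSO instance must be sampled in order to solve it. The design $A\in\mathbb R^{n\times d}$ is known, and sampling a row reveals its response. General-purpose sensitivity sampling uses at least $d$ rows, whatever the solution looks like. We give a polynomial-time adaptive algorithm that is optimal on every individual input $(A,b,\lambda)$, with no assumption on $A$. For $\|b\|_2\le1$ and failure probability $\delta\le 1/(d\log(4/\epsilon))$, it reaches duality gap $\epsilon$ from $O(Q+\log(1/\delta))$ rows. Here $Q$ is the cost of the best algorithm that is designed for this particular $b$ and need only be correct on a ball of constant radius around it. The upper and lower bounds meet at an explicit trimmed total sensitivity, which measures each column against its slack in the dual constraint. For constant $\delta$ and $\epsilon$, the best possible competitive ratio is $\Theta(\log d)$. For objective error, we prove the same guarantee up to the additive cost of a regression on the nearly active columns. We also give a design on which our algorithm needs $O(\log d)$ rows and every non-adaptive method needs $\Omega(d)$.

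## 1 INTRODUCTION

Sparse linear models are a standard tool for prediction and variable selection. The most common way to fit them is the LASSO (Tibshirani, 1996).

**LASSO Regression Problem.** For $A\in\mathbb R^{n\times d}$, $b\in\mathbb R^n$ and $\lambda>0$, the task is to minimize
$$F_b(x)=\tfrac12\|Ax-b\|_2^2+\lambda\|x\|_1 .$$
We write $\mathrm{OPT}(b)$ for the minimum.

When $n$ is large, one would like to use only a few rows. Anonymous (n.d.) obtains a LASSO coreset of size $\tilde O(d/\epsilon^2)$ by sensitivity sampling, and studies how many rows are necessary on a Gaussian instance. That work identifies the localized structure created by the $\ell_1$ penalty as the main thing existing analyses fail to use. However, a coreset that preserves $F_b(x)$ for all $x$ also preserves the least squares objective, so it cannot benefit from the penalty (Chhaya et al., 2020). We therefore ask how many rows are needed to *solve* a given instance.

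**Row Sampling for LASSO.** We use the active regression model (Chen & Price, 2019). An algorithm knows $A$ and $\lambda$, and pays one unit to *read* row $i$, which reveals $b_i$. As in Mai et al. (2023) and Anonymous (n.d.), we normalize $\|b\|_2\le1$. A vector $x$ is *$\epsilon$-optimal* if $F_b(x)\le \mathrm{OPT}(b)+\epsilon$. It is *$\epsilon$-certified* if
$$\|A^\top(b-Ax)\|_\infty\le(1+\epsilon)\lambda,\qquad \lambda\|x\|_1-\langle Ax,b-Ax\rangle\le\epsilon. \tag{1}$$
Condition (1) says that the residual is nearly dual feasible and has duality gap at most $\epsilon$. This is the usual kind of stopping rule for LASSO solvers (Fercoq et al., 2015). It implies $\frac32\epsilon$-optimality.

**Instance Optimality.** Fix $\rho=450$; we have not optimized this constant. Consider all randomized adaptive algorithms that, on every response $b'$ with $\|b'-b\|_2\le\rho$, return an $\epsilon$-certified vector with probability at least $1-\delta$. They may depend on $b$ and use unlimited time. Let $Q_{\rm cert}$ be the infimum of the expected number of rows they read on $b$ itself. Define $Q_{\rm opt}$ in the same way for $\epsilon$-optimal vectors. In particular, these numbers bound the cost on $b$ of every method that is correct for all responses of norm at most $\rho+1$.

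This benchmark already knows which columns are active and which are far from active. An algorithm without that knowledge has to discover it. The natural approach is to discard columns using a rough estimate of the residual. For correlated columns such an estimate may say little, and refining the wrong columns can cost far more than the benchmark spends.

### 1.1 Our Contribution

Throughout, $\epsilon\in(0,1)$, $\delta\in(0,1/100]$, logarithms are binary, and
$$\ell=\log(1/\delta),\qquad \Gamma=1+\frac{\log(d\log(4/\epsilon))}{\log(1/\delta)} .$$
We define a trimmed total sensitivity $\mathcal G$ of the instance. We prove that $\mathcal G\le100\,Q_{\rm cert}$, and that our algorithm finds an $\epsilon$-certified vector from $O(\Gamma(\mathcal G+\ell))$ rows (Theorems 6 and 8). When $\delta\le1/(d\log(4/\epsilon))$ we have $\Gamma\le2$. Finding a LASSO solution then costs essentially no more than checking a guessed one. The result extends to relative error and to a whole grid of penalties (Corollary 9).

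For objective error we obtain $O(\Gamma(Q_{\rm opt}+k\ell/\epsilon))$ rows, where $k$ counts the nearly active columns (Theorem 10). Proposition 11 shows that the factor $\Gamma$, an additive term for objective error, and a constant radius are all necessary. It also shows that non-adaptive sampling can be exponentially worse.

The main idea is to lower the penalty of each column by the current uncertainty about that column. The resulting LASSO solution defines a distribution over columns. With probability at least $1/2$, a column drawn from it is one that the benchmark must also know more accurately. All estimates use the same random thresholds, so each row we read can be charged, with constant probability, to one fixed sample of the benchmark's size.

Our bounds count rows read. The algorithms use all of $A$ and return a solution rather than a coreset for all $x$. We do not claim that they run faster than solving the full problem.

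### 1.2 Other Related Work

Active least squares needs $\Theta(d/\epsilon)$ rows in the worst case (Chen & Price, 2019). There are analogues for $\ell_p$ losses (Musco et al., 2022) and for ridge regression, where the statistical dimension replaces $d$ (Avron et al., 2019). The closest recent work is Gajjar et al. (2026), which studies leverage score sampling for constrained active regression and proves lower bounds for ellipsoids. For LASSO, Mai et al. (2023) give sketches of size $O(\log d/(\lambda\epsilon)^2)$ when $\|A\|_2\le1$, but these mix all the responses. Sampling bounds for $\ell_1$ balls are known for designs with bounded entries (Brugiapaglia et al., 2021; Burstein et al., 2026). Price & Zhou (2023) compete with the minimax algorithm in active classification. To our knowledge, no earlier LASSO bound is optimal for each response separately.

Several of our ingredients are known:

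- Instance optimality is due to Fagin et al. (2003). Our benchmark is a form of randomized certificate complexity (Aaronson, 2008; Grossman et al., 2020).
- Shared thresholds come from coordinated sampling (Brewer et al., 1972). Clipped importance sampling is used by Clarkson et al. (2012).
- Charging queries to an optimal certificate resembles the witness sets of Bruce et al. (2005). Optimistic selection is standard in pure exploration (Chen et al., 2014).
- Discarding columns by their dual slack is safe screening (El Ghaoui et al., 2012; Fercoq et al., 2015).

## 2 PRELIMINARIES

Let $A_j$ be column $j$ of $A$, which we may assume is nonzero. For $T\subseteq[n]$, let $A_{T,j}$ be $A_j$ with the entries outside $T$ set to zero. Unmarked norms are Euclidean. Let $x^*$ minimize $F_b$, and put
$$r^*(b)=b-Ax^*,\qquad s_j^*=\lambda-|\langle A_j,r^*(b)\rangle|.$$

**Fact 1.** *The following hold for every $b\in\mathbb R^n$.*

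1. *$r^*(b)$ is the projection of $b$ onto $\{r:\|A^\top r\|_\infty\le\lambda\}$, so it is 1-Lipschitz in $b$. The vector $x^*$ is 0-certified, and $x_j^*=0$ whenever $s_j^*>0$.*
2. *$F_b(x)-\mathrm{OPT}(b)\ge\frac12\|A(x-x^*)\|^2$ for all $x$.*
3. *If $x$ minimizes $F_{b'}$, then $F_b(x)-\mathrm{OPT}(b)\le\frac12\|P(b-b')\|^2$, where $P$ projects onto the column span of $A$.*
4. *If $x$ is $\epsilon$-certified, then $F_b(x)-\mathrm{OPT}(b)\le\epsilon(1+\mathrm{OPT}(b))$.*

**Dual Slack.** For an $\epsilon$-certified $x$, define
$$s_j(x)=(1+\epsilon)\lambda-|\langle A_j,b-Ax\rangle|\in[0,2\lambda].$$
The $\epsilon$-certified vectors form a compact convex set, and each $s_j$ is concave on it.

## 3 ADAPTIVE SENSITIVITY SAMPLING FOR LASSO REGRESSION

To estimate $\langle A_j,b\rangle$ within about $\sigma_j$, it suffices to sample row $i$ with probability proportional to $A_{ij}^2/\sigma_j^2$. Moreover, a part of the column of norm $\sigma_j$ may be ignored.

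**Definition 2.** A vector $\pi\in[0,1]^n$ *covers* $\sigma\in\mathbb R^d_{\ge0}$ at level $m$ if, for every $j$, there is $T_j\subseteq[n]$ with
$$\|A_{T_j,j}\|\le\sigma_j,\qquad \pi_i\ge\min\{1,mA_{ij}^2/\sigma_j^2\}\quad\text{for all } i\notin T_j .$$
Here $0/0=0$, and $a/0=\infty$ for $a>0$. The *trimmed total sensitivity* is
$$\mathcal G=\inf\big\{\|\pi\|_1:\ \pi\text{ covers } s(x)/150\text{ at level }\ell\text{ for some }\epsilon\text{-certified }x\big\}.$$

For example, the choice $x=x^*$ and $T_j=\emptyset$ gives
$$\mathcal G\le\sum_{i=1}^n\min\Big\{1,\ 150^2\,\ell\,\max_j\frac{A_{ij}^2}{(s_j^*+\epsilon\lambda)^2}\Big\}.$$
If $|A_{ij}|\le n^{-1/2}$, this is $O(\ell/(\lambda\epsilon)^2)$. The algorithm never computes $\mathcal G$, which depends on the unknown $b$.

**Shared Samples.** Let $N=\lceil C_0\Gamma\ell\rceil$ for a large absolute constant $C_0$. Draw independent uniform $U_1,\dots,U_n\in(0,1]$ once. For a column $j$ and a *width* $w>0$, put
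$$q_i=\min\{1,NA_{ij}^2/w^2\},\qquad S(j,w)=\{i:U_i\le q_i\}.$$
Give each $i\in S(j,w)$ the weight $\omega_i=A_{ij}^2/(w^2q_i)$.

- The pair $(j,w)$ is *ready* if the unread rows of $S(j,w)$ have total weight at most $1/2$.
- Its *estimate* is $\sum A_{ij}\bar b_i/q_i$, summed over the read rows of $S(j,w)$. Here $\bar b_i$ is $b_i$ clipped to $[-|A_{ij}|/w,\,|A_{ij}|/w]$.
- To *probe* a pair that is not ready, read one unread row of $S(j,w)$, chosen with probability proportional to $\omega_i$.

Given estimates $\hat c_j$ with error bounds $v_j$, the *optimistic LASSO* is
$$\min_x\ \tfrac12\|Ax\|^2-\langle\hat c,x\rangle+\sum_j(\lambda-v_j)|x_j|. \tag{2}$$

**Algorithm 1 LASSO-Adapt**

*Input:* $A,\lambda,\epsilon,\delta$. The allowed widths are the powers of two in $[\epsilon\lambda/8,\lambda/4]$, and $w_0$ is the largest of them.

1. While some pair $(j,w_0)$ is not ready, probe it.
2. For every $j$, let $w_j$ be its smallest ready width and $\hat c_j$ the corresponding estimate.
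3. Solve (2) with $v_j=w_j$ to obtain $\hat x$. If $\sum_jw_j|\hat x_j|\le\epsilon/2$, return $\hat x$.
4. Among the columns with $w_j>\epsilon\lambda/4$, draw $j$ with probability proportional to $w_j|\hat x_j|$.
5. Probe $(j,w_j/2)$ and go to step 2.

Every probe reads a new row, so at most $n+1$ convex quadratic programs are solved. If a step is undefined, the algorithm aborts. This happens only on the failure event of Lemma 3.

### 3.1 Sampling Error Analysis

In this subsection, fix $b$ with $\|b\|\le1$, a list of $M$ pairs, and a vector $\pi$ covering some $\sigma$ at level $N$. Call a pair $(j,w)$ *cheap* if $w\ge3\sigma_j$, and let $\mathcal O=\{i:U_i\le\pi_i\}$. The algorithm knows neither the cheap pairs nor $\mathcal O$. Proofs are given in Appendix B.1.

**Lemma 3.** *Except with probability $(3M+1)e^{-N/35}$, all of the following hold.*

*(a) Whichever rows have been read, every ready pair $(j,w)$ has an estimate within $w$ of $\langle A_j,b\rangle$.*

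*(b) For every cheap pair, $S(j,w)\setminus\mathcal O$ has weight at most $1/4$.*

*(c) $|\mathcal O|\le2\|\pi\|_1+N$.*

Part (a) allows the samples to be reused adaptively. Parts (b) and (c) control the cost.

**Lemma 4.** *Fix thresholds satisfying Lemma 3. Suppose that, conditionally on the past, each probed pair is cheap with probability at least $1/2$. Then there are at most $16\|\pi\|_1+8N$ probes, except with probability $e^{-N/4}$.*

The next lemma supplies cheap pairs. It shows that the optimistic solution puts its weight on columns whose slack, in *every* certificate, is not much larger than their current uncertainty.

**Lemma 5.** *Let $b\in\mathbb R^n$, and suppose $|\hat c_j-\langle A_j,b\rangle|\le v_j\le\lambda/4$ for all $j$. Then (2) has a minimizer. For any minimizer $\hat x$, with $V=\sum_jv_j|\hat x_j|$,*
$$\|A^\top(b-A\hat x)\|_\infty\le\lambda,\qquad \lambda\|\hat x\|_1-\langle A\hat x,b-A\hat x\rangle\le2V,\qquad \lambda\|\hat x\|_1\le2\,\mathrm{OPT}(b).$$
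*Moreover, for every $\epsilon\ge0$ and every $\epsilon$-certified $x^\circ$,*
$$\sum_js_j(x^\circ)|\hat x_j|\le2V+\epsilon+\epsilon\lambda\|\hat x\|_1. \tag{3}$$

**Theorem 6.** *For every $A$, $\lambda$ and $\|b\|\le1$, with probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-certified vector and reads $O(\Gamma(\mathcal G+\ell))$ rows.*

### 3.2 Lower Bound on Every Instance

We next show that the reading probabilities of any correct algorithm form a cover. Proofs are given in Appendix B.2.

**Lemma 7.** *Suppose an algorithm errs with probability at most $\delta$ on every $b'$ with $\|b'-b\|\le\rho$. On input $b$, let $X$ be its output and $p_i$ the probability that it reads row $i$. Let $t\in\mathbb R^d_{\ge0}$. Assume that, for each $j$, the following holds with probability at least $0.45$: for some sign $\varsigma$, the vector $X$ is a wrong answer for every $b'$ with $\varsigma\langle A_j,b'-b\rangle>t_j$. Then $\pi_i=\min\{1,100p_i\}$ covers $t/300$ at level $\ell$.*

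This gives the main result.

**Theorem 8.** *Every instance satisfies $\mathcal G\le100\,Q_{\rm cert}$. Consequently, for every $A$, $\lambda$ and $\|b\|\le1$, with probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-certified vector after reading*
$$O\Big(\Big(1+\frac{\log(d\log(4/\epsilon))}{\log(1/\delta)}\Big)\big(Q_{\rm cert}+\log(1/\delta)\big)\Big)$$
*rows.*

**Corollary 9.** *(a) The assumption $\|b\|\le1$ can be replaced by $\mathrm{OPT}(b)\le1/4$ at an extra factor $O(H\log H)$, where $H=2+\lceil\log\log(2+\max_j\|A_j\|/\lambda)\rceil$.*

*(b) Let $\Lambda\subset[\lambda_{\min},\lambda_{\max}]$ be finite. Theorem 8 holds for the task of returning an $\epsilon$-certified vector for each $\lambda\in\Lambda$ from one set of rows. Here $Q_{\rm cert}$ is defined for that task, and $4/\epsilon$ is replaced by $4\lambda_{\max}/(\epsilon\lambda_{\min})$. The ratio does not depend on $|\Lambda|$.*

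Rescaling $b$ and $\lambda$ turns any known upper bound on $\mathrm{OPT}$ into $1/4$. If that bound is tight up to a constant, part (a) gives a $(1+O(\epsilon))$-approximation.

### 3.3 Objective Error

An algorithm that only has to be $\epsilon$-optimal can be cheaper than $Q_{\rm cert}$. To compete with it, we maintain a set $L$ of columns that are handled by ordinary regression, together with an orthonormal basis $u_1,u_2,\dots$ of their span.

When $u_m$ is created, we compute an estimate $\beta_m$ of $\langle u_m,b\rangle$. We use the sampling rule above with column $u_m$, width $\sqrt\epsilon$ and fresh thresholds, and read the whole sample. Let $P_L$ be the projection onto the span.

**Algorithm 2 LASSO-Screen**

*Input:* $A,\lambda,\epsilon,\delta$. The allowed widths of column $j$ are $2^{-m}\|A_j\|$ with $m\ge1$ and $2^{-m}\ge\sqrt\epsilon/2$. Initially $L=\emptyset$.

1. Set $\zeta=\sqrt{(|L|+1)\epsilon}$. For $j\in L$, set $\hat c_j=\langle A_j,\sum_m\beta_mu_m\rangle$ and $v_j=0$.
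2. For $j\notin L$, let $w_j$ be its smallest ready width and $\hat c_j$ the estimate. If no width is ready, use $w_j=\|A_j\|$ and $\hat c_j=0$. Set $v_j=w_j+2\zeta\|A_j\|$, and call $j$ *saturated* if $w_j\le\zeta\|A_j\|$.
3. If some $v_j>\lambda/4$, select this $j$ and go to step 5.
4. Solve (2), and give each $j\notin L$ the mass $v_j|\hat x_j|$. If all masses vanish, go to step 6. Otherwise take the heavier of the saturated and unsaturated classes, and select $j$ from it in proportion to mass.
5. If $j$ is saturated, add it to $L$. Otherwise probe $(j,w_j/2)$. Go to step 1.
6. Estimate $P_Lb$ by a vector $\hat b$ using leverage score sampling, as specified in Appendix B.3. Return a minimizer of $F_{\hat b}$ among vectors supported on $L$.

**Theorem 10.** *Let $\|b\|\le1$. Let $k$ be the smallest integer $k\ge\ell$ such that at most $k$ columns satisfy $s_j^*\le108\sqrt{k\epsilon}\,\|A_j\|$. With probability at least $1-\delta$, Algorithm 2 finds a set $L$ with $|L|<16k$ that contains the support of every minimizer, returns an $\epsilon$-optimal vector, and reads*
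$$O\big(\Gamma\,(Q_{\rm opt}+k\ell/\epsilon)\big)$$
*rows.*

The algorithm does not need to know $k$. For all sufficiently small $\epsilon$, $k$ is the larger of $\lceil\ell\rceil$ and the number of tight dual constraints.

## 4 SEPARATIONS

We say that a family of responses *requires $m$ rows* if no single algorithm, on every member of the family, is correct and reads fewer than $m$ rows with probability at least $1/2$. An algorithm is *non-adaptive* if the set of rows it reads is independent of $b$. The following is proved in Appendix B.4.

**Proposition 11.** *Fix $\epsilon=10^{-7}$. For each statement below and infinitely many $d$, there are a design with orthonormal columns, a penalty, and a family of unit responses for which it holds.*

*(a) Every member has $Q_{\rm cert}=O(\ell)$, but the family requires $\Omega(\log d)$ rows. Hence the factor $\Gamma$ is optimal at fixed accuracy.*

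*(b) Every member has $Q_{\rm opt}=O(\ell)$, but $\epsilon$-optimality on the family requires $\Omega(d)$ rows. Hence Theorem 10 needs an additive term.*

*(c) If $\rho$ were $1/2$, the benchmark would read at most one row on every member, but the family requires $\Omega(d)$ rows.*

*(d) Every non-adaptive algorithm that is $2\epsilon$-optimal with probability $0.9$ on the family reads at least $0.8d$ rows in expectation. On the same design, Algorithm 1 with $\delta=1/100$ reads $O(\log d)$ rows and is $2\epsilon$-optimal, with probability $0.99$, for every $\|b\|\le1$.*

## 5 CONCLUSION

In this paper, we showed that the number of rows needed for a LASSO instance is governed by a trimmed total sensitivity measured against dual slacks. One adaptive algorithm attains this number on every instance, and non-adaptive sampling can be exponentially more expensive. It remains open to find the smallest admissible radius $\rho$, and to decide whether $k$ in Theorem 10 can be replaced by the sparsity of the solution at every accuracy.

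## REFERENCES

S. Aaronson. Quantum certificate complexity. *JCSS*, 2008.

Anonymous. On coreset for LASSO regression problem with sensitivity sampling. Manuscript under review, n.d.

H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, and A. Zandieh. A universal sampling method for reconstructing signals with simple Fourier transforms. *STOC*, 2019.

K. Brewer, L. Early, and S. Joyce. Selecting several samples from a single population. *Australian Journal of Statistics*, 1972.

R. Bruce, M. Hoffmann, D. Krizanc, and R. Raman. Efficient update strategies for geometric computing with uncertainty. *Theory of Computing Systems*, 2005.

S. Brugiapaglia, S. Dirksen, H. C. Jung, and H. Rauhut. Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. *ACHA*, 2021.

W. Burstein, A. Iosevich, and B. Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568, 2026.

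S. Chen, T. Lin, I. King, M. Lyu, and W. Chen. Combinatorial pure exploration of multi-armed bandits. *NeurIPS*, 2014.

X. Chen and E. Price. Active regression via linear-sample sparsification. *COLT*, 2019.

R. Chhaya, A. Dasgupta, and S. Shit. On coresets for regularized regression. *ICML*, 2020.

K. Clarkson, E. Hazan, and D. Woodruff. Sublinear optimization for machine learning. *JACM*, 2012.

L. El Ghaoui, V. Viallon, and T. Rabbani. Safe feature elimination in sparse supervised learning. *Pacific Journal of Optimization*, 2012.

R. Fagin, A. Lotem, and M. Naor. Optimal aggregation algorithms for middleware. *JCSS*, 2003.

O. Fercoq, A. Gramfort, and J. Salmon. Mind the duality gap: safer rules for the Lasso. *ICML*, 2015.

A. Gajjar, S. Kumar, A. Makkar, C. Musco, and Y. Zhou. Improved leverage score sampling for constrained active linear regression. arXiv:2611.23801, 2026.

T. Grossman, I. Komargodski, and M. Naor. Instance complexity and unlabeled certificates in the decision tree model. *ITCS*, 2020.

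T. Mai, A. Munteanu, C. Musco, A. Rao, C. Schwiegelshohn, and D. Woodruff. Optimal sketching bounds for sparse linear regression. *AISTATS*, 2023.

C. Musco, C. Musco, D. Woodruff, and T. Yasuda. Active linear regression for $\ell_p$ norms and beyond. *FOCS*, 2022.

E. Price and Y. Zhou. A competitive algorithm for agnostic active learning. *NeurIPS*, 2023.

R. Tibshirani. Regression shrinkage and selection via the lasso. *JRSS B*, 1996.

R. J. Tibshirani and J. Taylor. Degrees of freedom in lasso problems. *Annals of Statistics*, 2012.

## A APPENDIX

### A.1 Proof of Fact 1

Part 1 is standard LASSO duality (Tibshirani & Taylor, 2012). For part 2, expanding the square gives
$$F_b(x)-F_b(x^*)=\tfrac12\|A(x-x^*)\|^2+\lambda\|x\|_1-\langle A^\top r^*(b),x\rangle,$$
and the last two terms have a nonnegative sum.

For part 3, the function $F_b(z)-F_{b'}(z)+\langle b-b',Az\rangle$ is constant in $z$. Applying part 2 to $b'$ gives
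$$F_b(x)-F_b(x^*)\le\langle b-b',A(x^*-x)\rangle-\tfrac12\|A(x^*-x)\|^2\le\tfrac12\|P(b-b')\|^2.$$

For part 4, let $g=A^\top(b-Ax)$. By convexity,
$$F_b(x)-F_b(x^*)\le(\lambda\|x\|_1-\langle g,x\rangle)+(\langle g,x^*\rangle-\lambda\|x^*\|_1)\le\epsilon+\epsilon\lambda\|x^*\|_1.\qquad\square$$

### A.2 Tail Bounds

We use Bernstein's inequality. A sum of independent centered variables, each bounded by $B$ and with total variance at most $\nu$, exceeds $t$ with probability at most $\exp(-t^2/(2\nu+2Bt/3))$.

A sum $Z$ of independent indicators satisfies $\mathbb Ee^Z\le e^{(e-1)\mathbb EZ}$, and hence
$$\Pr[Z>2\,\mathbb EZ+N]\le e^{-N}. \tag{4}$$

We take $C_0$ so large that each failure probability of the form $O(d\log(4/\epsilon))e^{-\Omega(N)}$ below is at most $\delta/10$.

## B OMITTED PROOFS

### B.1 Sampling Error Analysis

**Proof of Lemma 3.** (a) Fix a pair. Its error has three parts.

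First, clipping changes $\sum_iA_{ij}b_i$ by at most
$$\sum_i|A_{ij}|\,(|b_i|-|A_{ij}|/w)_+\le\sum_iwb_i^2/4\le w/4.$$

Second, the full sum $\sum_{i\in S(j,w)}A_{ij}\bar b_i/q_i$ has mean $\sum_iA_{ij}\bar b_i$. Only rows with $0<q_i<1$ are random. Each such term is bounded by $w/N$ and has variance at most $w^2b_i^2/N$. By Bernstein's inequality, the deviation exceeds $w/4$ with probability at most $2e^{-N/35}$. This event does not depend on which rows are read.

Third, each term is at most $w\omega_i$ in absolute value. The unread terms of a ready pair therefore contribute at most $w/2$.

(b) For a cheap pair, $q_i\le\pi_i$ outside $T_j$, so $S(j,w)\setminus\mathcal O\subseteq T_j$. The weight of $S(j,w)\cap T_j$ has mean $\|A_{T_j,j}\|^2/w^2\le1/9$. Its random terms have size $1/N$, so its variance is at most $1/(9N)$. By Bernstein's inequality, it exceeds $1/4$ with probability at most $e^{-N/35}$.

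Part (c) is (4). A union bound completes the proof. $\square$

**Proof of Lemma 4.** A probed pair has unread weight above $1/2$. If it is cheap, at most $1/4$ of weight lies outside $\mathcal O$. Each probe therefore reads a new row of $\mathcal O$ with conditional probability at least $1/4$.

Let $m=\lceil16\|\pi\|_1+8N\rceil$. If $m$ probes occur, at most $|\mathcal O|\le m/8$ of them read a row of $\mathcal O$. This has probability at most
$$\Pr[\mathrm{Bin}(m,1/4)\le m/8]\le e^{-m/32}\le e^{-N/4}.\qquad\square$$

**Proof of Lemma 5.** The objective in (2) is at least $\frac\lambda2\|x\|_1-\frac12\|b\|^2$, so a minimizer exists. Its optimality conditions are
$$|\hat c_j-\langle A_j,A\hat x\rangle|\le\lambda-v_j,\qquad(\hat c_j-\langle A_j,A\hat x\rangle)\,\hat x_j=(\lambda-v_j)|\hat x_j|. \tag{5}$$
Put $r=b-A\hat x$ and $g=A^\top r$. By (5), $\|g\|_\infty\le\lambda$ and $\langle g,\hat x\rangle\ge\lambda\|\hat x\|_1-2V$. These are the first two claims.

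For the third, use $2V\le\frac\lambda2\|\hat x\|_1$ and $A\hat x=Ax^*+r^*(b)-r$:
$$\tfrac\lambda2\|\hat x\|_1\le\langle r,A\hat x\rangle=\langle g,x^*\rangle+\langle r,r^*(b)-r\rangle\le\lambda\|x^*\|_1+\tfrac14\|r^*(b)\|^2\le\mathrm{OPT}(b).$$

Finally, let $g^\circ=A^\top(b-Ax^\circ)$. Since $\langle g-g^\circ,\hat x-x^\circ\rangle=-\|A(\hat x-x^\circ)\|^2\le0$, we have
$$\langle g,\hat x\rangle+\langle g^\circ,x^\circ\rangle\le\langle g,x^\circ\rangle+\langle g^\circ,\hat x\rangle .$$
The left side is at least $\lambda\|\hat x\|_1-2V+\lambda\|x^\circ\|_1-\epsilon$. The right side is at most $\lambda\|x^\circ\|_1+\sum_j((1+\epsilon)\lambda-s_j(x^\circ))|\hat x_j|$. Rearranging gives (3). $\square$

**Proof of Theorem 6.** Choose an $\epsilon$-certified $x^\circ$ and a vector $\pi^\circ$ that covers $\sigma=s(x^\circ)/150$ at level $\ell$, with $\|\pi^\circ\|_1\le\mathcal G+1$. Then $\pi_i=\min\{1,(N/\ell)\pi_i^\circ\}$ covers $\sigma$ at level $N$. There are at most $d\log(4/\epsilon)$ allowed pairs. Condition on the event of Lemma 3.

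By Lemma 5, any returned vector is $\epsilon$-certified. Since $\mathrm{OPT}(b)\le1/2$, every iterate also satisfies $\lambda\|\hat x\|_1\le1$.

Every pair probed in step 1 is cheap, because $3\sigma_j\le\lambda/25<w_0$.

At step 4 we have $V=\sum_jw_j|\hat x_j|>\epsilon/2$. Hence (3) gives
$$\sum_js_j(x^\circ)|\hat x_j|\le2V+2\epsilon<6V.$$
The columns excluded in step 4 contribute at most $\epsilon/4<V/2$ to $V$. The selected column therefore satisfies $\mathbb E[s_j(x^\circ)/w_j]\le12$. With probability at least $1/2$ it has $s_j(x^\circ)\le24w_j$. In that case $3\sigma_j<w_j/2$, so the probed pair is cheap. The pair $(j,w_j/2)$ is allowed, and it is not ready by the minimality of $w_j$.

Lemma 4 now bounds the number of rows by $16(N/\ell)(\mathcal G+1)+8N=O(\Gamma(\mathcal G+\ell))$. $\square$

### B.2 The Lower Bound and Its Consequences

**Proof of Lemma 7.** Fix $j$, let $\sigma=t_j/300$, and put
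$$T_j=\big\{i:100p_i<\min\{1,\ell A_{ij}^2/\sigma^2\}\big\}.$$
It suffices to show $\|A_{T_j,j}\|\le\sigma$. Suppose not, and take an inclusion-minimal $T\subseteq T_j$ with $\|A_{T,j}\|>\sigma$.

If $|T|=1$, then $\sum_{i\in T}p_i<1/100$. Otherwise, minimality gives $\sigma>0$ and $\|A_{T,j}\|^2\le2\sigma^2$. In both cases $\sum_{i\in T}p_i\le\ell/50$, and $p_i<1/100$ on $T$.

Let $I$ be the set of rows read on $b$. By Markov's inequality, each of the conditions
$$|I\cap T|\le\ell/5,\qquad\|A_{T\setminus I,j}\|^2\ge0.9\,\|A_{T,j}\|^2$$
fails with probability at most $1/10$. So, with probability at least $1/4$, both hold together with the event in the hypothesis. Call such a run *exposed*.

Independently of the run, choose a uniform subset $T'\subseteq T$ and a uniform sign $\xi$. Set
$$b'=b+\xi\rho\,A_{T',j}/\|A_{T',j}\|,$$
or $b'=b$ if the denominator vanishes. Given an exposed run, the following three events are independent:

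- $T'\cap I=\emptyset$, with probability at least $2^{-\ell/5}=\delta^{1/5}$.
- $\|A_{T'\setminus I,j}\|^2\ge\frac12\|A_{T\setminus I,j}\|^2$, with probability at least $1/2$ by complementation.
- $\xi=\varsigma$, with probability $1/2$.

If all three occur, the run on $b'$ with the same coins reads the same values and returns $X$. Also
$$\varsigma\langle A_j,b'-b\rangle=\rho\|A_{T',j}\|\ge\rho\sqrt{0.45}\,\|A_{T,j}\|>300\sigma=t_j,$$
so $X$ is wrong for $b'$. By averaging, some fixed $b'$ in the ball has error probability at least $\delta^{1/5}/16$. This exceeds $\delta$ because $\delta\le1/100$, a contradiction. $\square$

**Proof of Theorem 8.** Take any algorithm in the definition of $Q_{\rm cert}$, with output $X$ on $b$. Let $x^\circ$ be the mean of $X$ conditioned on $X$ being $\epsilon$-certified. By convexity, $x^\circ$ is $\epsilon$-certified. By concavity, the conditional mean of $s_j(X)$ is at most $s_j(x^\circ)$.

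Hence, with probability at least $0.99/2$, the output is certified and $s_j(X)\le2s_j(x^\circ)$. Let $\varsigma$ be the sign of $\langle A_j,b-AX\rangle$. Then $X$ violates the first condition of (1) for every $b'$ with $\varsigma\langle A_j,b'-b\rangle>2s_j(x^\circ)$.

By Lemma 7, the vector $\min\{1,100p\}$ covers $s(x^\circ)/150$ at level $\ell$. Thus $\mathcal G\le100\sum_ip_i$, and $\sum_ip_i$ is the expected cost on $b$. The second claim follows from Theorem 6. $\square$

**Proof of Corollary 9.** (a) The assumption gives $\|r^*(b)\|^2\le1/2$ and $\|x^*\|_1\le1/(4\lambda)$.

Suppose we know $x_0$ and $D$ with $\|b-Ax_0\|\le D$. Run step 1 with fresh thresholds on the vector $(b-Ax_0)/D$. All its pairs are cheap, so the row bound of Theorem 6 applies. We obtain $\hat c$ with $\|\hat c-A^\top b\|_\infty\le D\lambda/4$. Let $x_1$ minimize $\frac12\|Ax\|^2-\langle\hat c,x\rangle$ over $\|x\|_1\le1/(4\lambda)$. Comparison with $x^*$ gives
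$$\|b-Ax_1\|^2\le\|r^*(b)\|^2+2\cdot\frac{D\lambda}4\cdot\frac1{2\lambda}\le\frac12+\frac D4 .$$
The new distance bound is at most $\sqrt D$ when $D\ge2$, and at most $1$ when $D\le2$. Starting from $x_0=0$ and $D=2+\max_j\|A_j\|/\lambda$, we reach distance at most $1$ in $H-1$ rounds.

Now run Algorithm 1, estimating $\langle A_j,b-Ax_0\rangle$ for the final $x_0$ and adding the known term $\langle A_j,Ax_0\rangle$. The proof of Theorem 6 uses only that the sampled vector has norm at most $1$ and that $\mathrm{OPT}(b)\le1/2$. Increasing $N$ by $O(\log H)$ pays for a union bound over the rounds.

(b) Run Algorithm 1 for each $\lambda$ with the same thresholds. All widths are powers of two in $[\epsilon\lambda_{\min}/8,\lambda_{\max}/4]$. By the proof of Theorem 8, the single vector $\min\{1,100p\}$ covers a scaled slack vector $\sigma^\lambda$ for every $\lambda$. It therefore covers their coordinatewise minimum. Apply Lemmas 3 and 4 once, to this minimum and to the entire sequence of probes. $\square$

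### B.3 Objective Error

**Proof of Theorem 10.**

*The benchmark gives a cover.* Suppose $X$ is $\epsilon$-optimal for both $b$ and $b'$. By Fact 1(2),
$$\|(b'-b)-(r^*(b')-r^*(b))\|\le2\sqrt{2\epsilon}\le3\sqrt\epsilon.$$
With $\varsigma$ the sign of $\langle A_j,r^*(b)\rangle$, this implies
$$\varsigma\langle A_j,b'-b\rangle\le t_j:=s_j^*+3\sqrt\epsilon\,\|A_j\|.$$
Apply Lemma 7 and rescale as in the proof of Theorem 6. We obtain $\pi$ covering $\sigma=t/300$ at level $N$, with $\|\pi\|_1=O(\Gamma(Q_{\rm opt}+1))$. Condition on Lemma 3 for this $\pi$.

*The basis estimates.* Each basis estimate uses fresh thresholds. By the proof of Lemma 3(a) and by (4), it has error at most $\sqrt\epsilon$ and reads at most $3N/\epsilon$ rows, except with conditional probability $3e^{-N/35}$. There are at most $d$ such estimates, and we stop the analysis at the first failure.

Until then, the vector $\tilde b=b+\sum_m(\beta_m-\langle u_m,b\rangle)u_m$ satisfies $\|\tilde b-b\|<\zeta$. For $j\in L$ we have $\hat c_j=\langle A_j,\tilde b\rangle$. For $j\notin L$,
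$$|\hat c_j-\langle A_j,\tilde b\rangle|\le v_j-\zeta\|A_j\|. \tag{6}$$

*The selected column has small slack.* The past determines whether the next action is a probe or an addition. We claim that, given the past, the selected $j$ satisfies $s_j^*\le9v_j$ with probability at least $1/2$.

In step 3 this always holds, since $s_j^*\le\lambda<4v_j$. In step 4, apply (3) to $\tilde b$, with accuracy $0$ and an exact minimizer as $x^\circ$. Its slacks $\tilde s_j$ satisfy $\sum_j\tilde s_j|\hat x_j|\le2V$. The chosen class has mass at least $V/2$, so $\tilde s_j\le8v_j$ with probability at least $1/2$. By Fact 1(1), $s_j^*\le\tilde s_j+\zeta\|A_j\|$, which proves the claim.

*Probes.* If $j$ is unsaturated and $s_j^*\le9v_j$, then $v_j<3w_j$ and $t_j\le30w_j$. Hence $3\sigma_j<w_j/2$, and the probed pair is cheap. Lemma 4 bounds the number of probes by $O(\Gamma(Q_{\rm opt}+\ell))$.

*Additions.* If $j$ is saturated and $s_j^*\le9v_j$, then $s_j^*\le27\zeta\|A_j\|$. During the first $16k$ additions, $\zeta\le4\sqrt{k\epsilon}$. Such a $j$ is therefore one of the at most $k$ columns in the definition of $k$. The probability of reaching $16k$ additions is at most
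$$\Pr[\mathrm{Bin}(16k,1/2)\le k]\le e^{-6k}\le\delta/10.$$
Outside this event, the basis estimates cost $O(kN/\epsilon)$ rows.

*Correct screening.* Every iteration reads a new row or adds a column, so step 6 is reached. At that point $V=0$, and Lemma 5 and Fact 1(4) show that $\hat x$ minimizes $F_{\tilde b}$. By (5) and (6),
$$|\langle A_j,r^*(\tilde b)\rangle|\le\lambda-\zeta\|A_j\|\qquad\text{for all } j\notin L.$$
Since $\|\tilde b-b\|<\zeta$, Fact 1(1) gives $s_j^*>0$ for these columns. Every minimizer of $F_b$ is therefore supported on $L$.

*The final regression.* Let $\tau_i=\|P_Le_i\|^2$. Read each row independently with probability $a_i=\min\{1,100\tau_i/\epsilon\}$, and form $\sum_{i\text{ sampled}}b_iP_Le_i/a_i$. This vector has mean $P_Lb$ and mean squared error at most $\epsilon/100$. It is thus within $\sqrt\epsilon/3$ of $P_Lb$ with probability at least $0.9$.

Take $N$ independent copies. Except with probability $e^{-\Omega(N)}$, more than half are this close. Choose as $\hat b$ a copy within $2\sqrt\epsilon/3$ of more than half of the copies. Then $\|\hat b-P_Lb\|\le\sqrt\epsilon$. Fact 1(3), applied to the columns in $L$, bounds the objective error by $\epsilon/2$.

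Since $\sum_i\tau_i\le|L|$, inequality (4) bounds the cost of this step by $O(kN/\epsilon)$. Summing the costs and the failure probabilities completes the proof. $\square$

### B.4 Separations

**Proof of Proposition 11.** For orthonormal columns, $x^*$ is obtained by soft-thresholding $A^\top b$ at $\lambda$. Let $h_1,\dots,h_d$ be the columns of a Hadamard matrix, scaled to unit length. We use two observations.

First, suppose $x^*$ remains a correct answer for every $b'$ in the ball that differs from $b$ on at most a fraction $\varphi$ of the rows. The benchmark can read $O(\ell/\varphi)$ random rows, return $x^*$ if they all agree with $b$, and otherwise read everything. Its cost on $b$ is $O(\ell/\varphi)$.

Second, if each response entry takes two values, a deterministic algorithm has at most $2^m$ possible outputs after reading at most $m$ rows. Averaging over the coins extends such counting bounds to randomized algorithms.

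(a) Take $A_j=h_j$, $\lambda=1/2$ and $b\in\{h_1,\dots,h_d\}$. For $b=h_j$ the solution is $e_j/2$. By Fact 1, any $\epsilon$-certified vector identifies $j$, so at least $\log d-1$ rows are required. A change on a fraction $\varphi=\epsilon^2/(4\rho^2)$ of the rows moves each entry of $A^\top b$ by at most $\epsilon/2$. Hence $e_j/2$ stays certified, and $Q_{\rm cert}=O(\ell)$.

(b) Let $d$ be odd, and let the rows of $A$ be $2^{-d/2}u$ for $u\in\{\pm1\}^d$. For $z\in\{\pm1\}^d$, put $b_u=2^{-d/2}\operatorname{sign}\langle u,z\rangle$. For uniform $u$ we have $\mathbb E\langle u,x\rangle^4\le3\|x\|^4$. By symmetry and Hölder's inequality,
$$A^\top b=\mu z,\qquad \mu=\mathbb E|\langle u,z\rangle|/d\ge(3d)^{-1/2}.$$
Take $\lambda=\mu/2$. By Fact 1(2), each wrong sign costs at least $1/(24d)$. An $\epsilon$-optimal vector therefore determines $z$ up to Hamming distance $d/10$. Such a ball has at most $2^{d/2}$ points, so at least $d/2-1$ rows are required.

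If $b'$ differs from $b$ on a fraction $\varphi$ of the rows, the fourth-moment bound and the Cauchy–Schwarz inequality give $\|A^\top(b'-b)\|^2\le\rho^2\sqrt{3\varphi}$. By Fact 1(3), $x^*$ remains $\epsilon$-optimal when $\varphi$ is a small enough constant. Thus $Q_{\rm opt}=O(\ell)$.

(c) Take $A=I$, $\lambda=1/2$ and $b\in\{e_1,\dots,e_d\}$. Within distance $1/2$ of $e_j$, the solution depends only on row $j$. A deterministic algorithm that reads at most $m$ rows is correct on at most $m+1$ members of the family.

(d) Let $\gamma=10^{-3}$, $\lambda=1/2$ and
$$A_j=(\sqrt{1-\gamma^2}\,h_j,\ \gamma e_j)\in\mathbb R^{2d}.$$
The responses $(h_j,\pm e_j)/\sqrt2$ differ only in row $d+j$, and their solutions are $\sqrt2\gamma$ apart. Since $2\epsilon<\gamma^2/4$, Fact 1(2) shows that no vector is $2\epsilon$-optimal for both. A non-adaptive algorithm must therefore read row $d+j$ with probability at least $0.8$, for every $j$.

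Now let $\|b\|\le1$ be arbitrary. Since $\|r^*(b)\|\le1$, at most $16$ columns have $|\langle A_j,r^*(b)\rangle|>1/4$. Every other column has $s_j(x^*)/150\ge1/600>\gamma$, so we may take $T_j=\{d+j\}$ for it. All columns have $s_j(x^*)\ge\epsilon/2$. Hence
$$\mathcal G\le16+300^2\ell/\epsilon^2.$$
Theorem 6 and Fact 1(4) finish the proof. $\square$
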